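# Maximum Likelihood Determines the Utility of Robust Local Differential Privacy on Centred Sets, up to the Logarithm of a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust local differential privacy (RLDP) asks that a release $Y$ of finite data $X$ hide a secret $S$ at level $\varepsilon$ under every distribution in a set $\mathcal F$. We ask how large $\mathrm I(X;Y)$ can be. Let $M_x$ be the largest conditional probability $P(x|s)$ that $\mathcal F$ allows, and let $\Phi_\varepsilon(P)=\sum_xP_x\min\{\log\frac1{P_x},\varepsilon+\log\frac1{M_x}\}$. For every $\mathcal F$ and $\varepsilon>0$ we construct one RLDP protocol with utility at least $\Phi_\varepsilon(P)-\log d-4|\log\varepsilon|-10$ nats under every input distribution $P$. Here $d$ is a sampling dimension of $\mathcal F$, and the term $\log d$ cannot be improved in general. If $\mathcal F$ is *centred*, as are singletons, $\chi^2$ confidence sets and models with separate parameters for each secret, then no protocol exceeds $\Phi_\varepsilon(P)+\log3$. For $X=(S,U)$, the dimension $d$ is at most 6 for $\chi^2$ sets, and nearly linear in the number of parameters for polynomial models. For records with $k$ conditionally independent attributes, we find the exact asymptotic utility per attribute whenever the set for one attribute is centred, or convex with nonempty interior. For a binary secret, binary attributes of bounded bias and $n$ public records per secret, the minimax information loss at fixed $\varepsilon$ is of order $k/\sqrt n$, up to an additive $O(\log k)$.

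## I. Introduction

A user holds data $X$ that is correlated with a secret $S$, and publishes a randomised version $Y$ of it. The publication should say much about $X$, as measured by $\mathrm I(X;Y)$, and little about $S$. Lopuhaä-Zwakenberg and Goseling [1] formalise the second demand as robust local differential privacy (RLDP): the inequality
$$\mathbb P(Y=y|S=s)\le e^\varepsilon\,\mathbb P(Y=y|S=s')\tag1$$
must hold under every joint distribution in an uncertainty set $\mathcal F$. They treat $X=(S,U)$, and find the optimal protocol when $\mathcal F$ contains all distributions and $\varepsilon$ is large. For a $\chi^2$ confidence set they give four protocols, without a bound on their distance from the optimum.

This leaves the tradeoff itself undetermined. How much can be published for a given $\mathcal F$, and which feature of $\mathcal F$ decides this? The question is most pressing for long records. There the alphabet is exponentially large, numerical optimisation is out of reach, and $\mathcal F$ has to come from a statistical model.

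We show that the deciding feature is the maximum likelihood $M_x=\sup_{P\in\mathcal F}\max_sP(x|s)$. Put
$$\Phi_\varepsilon(P)=\sum_xP_x\min\Big\{\log\frac1{P_x},\ \varepsilon+\log\frac1{M_x}\Big\}.\tag2$$
The optimal utility at input distribution $P$ satisfies
$$\Phi_\varepsilon(P)-\log d-4|\log\varepsilon|-10\ \le\ \mathrm{OPT}_\varepsilon(P,\mathcal F)\ \le\ \Phi_\varepsilon(P)+\log3.\tag3$$
The lower bound holds for every $\mathcal F$, and the upper bound for every centred $\mathcal F$ (Definition 2). The number $d$ measures the complexity of $\mathcal F$ (Definition 3). Since only its logarithm enters, the error is logarithmic in the length of the record for many standard models, while $\Phi_\varepsilon$ can be linear in it.

### A. Contributions

For general $\mathcal F$:

- We introduce List Reporting (LR), which attains the lower bound in (3) for all $P$ at once. We prove the upper bound for centred sets, and show that the coefficient of $\log d$ is sharp.
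- For centred sets and up to the error in (3), this settles two problems posed in [1]: maximising the worst-case utility over $\mathcal F$, and protecting a secret that is only correlated with $X$.
- We introduce Hashed Reporting (HR) for exponentially large alphabets. For polynomial models and $\varepsilon\le1$, it reaches $\Phi_\varepsilon(P)$ for all $P\in\mathcal F$ up to logarithmic terms. It runs in polynomial time if $M_x$ can be computed in polynomial time. Its guarantees hold with high probability over a one-time public choice.

For $X=(S,U)$, with $U$ consisting of $k$ conditionally independent attributes and $\varepsilon$ fixed:

- We find the exact limit of the optimal utility per attribute, when the uncertainty set for one attribute is centred, or convex with nonempty interior.
- For a binary secret and binary attributes of bounded bias, we consider all ways of designing a protocol from $n$ public records per secret. The minimax value of $\mathrm H(X|Y)$ is of order $k/\sqrt n$, up to an additive $O(\log k)$. A bounded loss therefore needs $n=\Omega(k^2)$, although there are only $2k$ parameters.

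The additive constants make (3) uninformative for very small alphabets, and we report no experiments.

### B. Related work

RLDP is an instance of Pufferfish privacy [5]. It was developed further in [2], and for distortion as a utility in [3]. Privacy under estimated distributions is studied for other leakage measures in [8], [9]. The structure of optimal protocols for ordinary local differential privacy (LDP) is studied in [6], [7]. To our knowledge, none of these works estimates the optimal RLDP utility for a general class of sets $\mathcal F$.

For a known distribution, the optimum can be computed by vertex enumeration [4]. In that case utility $\mathrm H(X)-\log|\mathcal S|$ is attainable even at $\varepsilon=0$ [10], which locates the optimum to within $\log|\mathcal S|$. For fixed $\varepsilon>0$, (3) locates it to within $\log\log|\mathcal S|+O(1)$, in terms of pointwise maximal leakage [11].

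Several of our tools come from elsewhere. The function $M$ is Shtarkov's envelope from universal coding [12]. Sampling in proportion to it is the sensitivity sampling of Langberg and Schulman [13]. Hiding the input in a random set resembles subset selection [14], and using decoys for the other values of $S$ follows Conditional Reporting [1], [4]. Hashing with limited independence to serve a whole family of sources goes back to Trevisan and Vadhan [15]. Pathegama and Barg [16] prove multiplicative uniformity for such hashes at a fixed output length, and data-dependent output lengths appear already in Elias [17]. Our contribution is to show that the envelope is both the obstruction to (1) and the right sampling rate or hash length for meeting it exactly.

### C. Overview of paper

Section II gives the model and the main theorem. Section III proves the upper bound, and Section IV examines specific sets $\mathcal F$. Sections V and VI analyse LR and HR. Section VII contains applications, and Section VIII concludes. Three proofs are deferred to the Appendix.

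## II. Model and Preliminaries

Let $\mathcal S$ and $\mathcal X$ be finite, with $|\mathcal S|=a_1\ge2$ and $|\mathcal X|=a$. Let $\mathcal F$ be a nonempty set of distributions of $(S,X)$, each with $P_s>0$ for all $s$. We call $X=(S,U)$, with $\mathcal X=\mathcal S\times\mathcal U$ and $|\mathcal U|=a_2$, the *split case*. This is the model of [1].

A protocol $\mathcal Q$ sees only $X$. It is given by a stochastic matrix $(Q_{y|x})$ with finitely many outputs, and we write $Q_y=(Q_{y|x})_x$. For a distribution $R$ and a vector $v$ we write $R\cdot v=\sum_xR_xv_x$. Logarithms are natural unless a base is shown, and $\varepsilon>0$ throughout.

**Definition 1** ([1]). $\mathcal Q$ satisfies $(\varepsilon,\mathcal F)$-RLDP if $P_{\mathcal X|s}\cdot Q_y\le e^\varepsilon P_{\mathcal X|s'}\cdot Q_y$ for all $P\in\mathcal F$ and all $y,s,s'$.

We write $\mathrm{OPT}_\varepsilon(P,\mathcal F)$ for the supremum of $\mathrm I_P(X;Y)$ over these protocols. The input distribution $P$ need not lie in $\mathcal F$. Put
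$$\mathcal F_s=\{P_{\mathcal X|s}:P\in\mathcal F\},\qquad\mathcal G=\bigcup_s\mathcal F_s,\qquad M_x=\sup_{R\in\mathcal G}R_x.$$
We delete values of $x$ that are impossible under all of $\mathcal F$, so that $M_x>0$. Define $\Phi_\varepsilon$ by (2), and let
$$\Lambda(P)=\sum_xP_x\log\frac1{M_x}.$$
For $P\in\mathcal F$ we have $P_x\le M_x$, and therefore
$$\Lambda(P)\le\Phi_\varepsilon(P)\le\Lambda(P)+\varepsilon.\tag4$$

**Definition 2.** $\mathcal F$ is *centred* if there is a $P^\circ\in\mathcal F$ with the following property. For all $s\ne s'$ and $R\in\mathcal F_s$, some $P\in\mathcal F$ has $P_{\mathcal X|s}=R$ and $P_{\mathcal X|s'}=P^\circ_{\mathcal X|s'}$.

We divide $\mathcal X$ into *cells*. In the split case these are the sets $\{s\}\times\mathcal U$, and otherwise $\mathcal X$ is the only cell. Each member of $\mathcal G$ is supported in one cell, and $\mathcal G_c$ denotes those supported in cell $c$.

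For $\lambda>0$ let $w_x=\min\{1,\lambda M_x\}$. A *$\lambda$-sample* is a random set $\mathcal L\subset\mathcal X$ that contains each $x$ independently with probability $w_x$. We put
$$\xi_x=\frac{\mathbf 1\{x\in\mathcal L\}}{w_x},\qquad Z_c=\sup_{R\in\mathcal G_c}|R\cdot\xi-1|.$$

**Definition 3.** The *sampling dimension* of $\mathcal F$ is the least $d\ge1$ such that $\mathbb EZ_c\le\sqrt{d/\lambda}+d/\lambda$ for all cells $c$ and all $\lambda>0$.

It is finite, since $\mathbb EZ_c\le\sum_xM_x\mathbb E|\xi_x-1|\le2a/\lambda$. We will often use the following facts. If $w_x=1$ then $\xi_x=1$. Otherwise $R_x/w_x\le1/\lambda$ for all $R\in\mathcal G$. In particular,
$$\operatorname{Var}(R\cdot\xi)\le\sum_{x:\,w_x<1}R_x^2/w_x\le1/\lambda.\tag5$$

**Theorem 4.** *Let $\mathcal F$ have sampling dimension $d$.*

1. *There is an $(\varepsilon,\mathcal F)$-RLDP protocol with $\mathrm I_P(X;Y)\ge\Phi_\varepsilon(P)-\log d-4|\log\varepsilon|-10$ for every $P$.*
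2. *If $\mathcal F$ is centred, then every $(\varepsilon,\mathcal F)$-RLDP protocol has $\mathrm I_P(X;Y)\le\Phi_\varepsilon(P)+\log3$ for every $P$.*

Part 2 is proved in the next section. Part 1 follows from Theorems 12 and 13.

## III. An upper bound on utility

If an output points too strongly at $x$, then it reveals the secret under the member of $\mathcal F$ that makes $x$ most likely. The proof makes this precise.

*Proof of Theorem 4, part 2.* Fix $s_1\ne s_2$, and define a distribution on the outputs by
$$\nu_y=\tfrac13\big(P\cdot Q_y+P^\circ_{\mathcal X|s_1}\cdot Q_y+P^\circ_{\mathcal X|s_2}\cdot Q_y\big).$$
Let $R\in\mathcal F_s$, and choose $s'\in\{s_1,s_2\}$ different from $s$. By Definitions 1 and 2,
$$R_xQ_{y|x}\le R\cdot Q_y\le e^\varepsilon P^\circ_{\mathcal X|s'}\cdot Q_y.$$
We also have $P_xQ_{y|x}\le P\cdot Q_y$. Taking the supremum over $R\in\mathcal G$ gives $(P_x+e^{-\varepsilon}M_x)Q_{y|x}\le3\nu_y$. By nonnegativity of relative entropy,
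$$\mathrm I_P(X;Y)\le\sum_{x,y}P_xQ_{y|x}\log\frac{Q_{y|x}}{\nu_y}\le\sum_xP_x\log\frac3{P_x+e^{-\varepsilon}M_x}\le\Phi_\varepsilon(P)+\log3.\qquad\blacksquare$$

**Remark 5.** Some condition on $\mathcal F$ is needed. If $\mathcal F$ consists of all distributions under which $S$ and $U$ are independent, then $M_x=1$ and $\Phi_\varepsilon\le\varepsilon$. Yet $Y=U$ is perfectly private.

## IV. Properties of the domain $\mathcal F$

Call $\mathcal F$ *rectangular* if every choice of one member from each $\mathcal F_s$ occurs as the conditionals of some $P\in\mathcal F$. Rectangular sets are centred, with any member as $P^\circ$. They include singletons and models with separate parameters for each secret. They also include the set of all distributions, for which $M_x=1$ and $d=1$.

The confidence set of [1] is, in the split case,
$$\mathcal F=\Big\{P:\sum_x\hat P_x^2/P_x\le B+1\Big\},\tag6$$
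where $B>0$ and we assume $\hat P_s>0$ for all $s$. By [1, Lemma 8], each $\mathcal F_s$ equals $\{R:\sum_u(\hat P_{u|s}-R_u)^2/R_u\le B_s\}$ for an explicit $B_s>0$. A closed form for $M_x$ then follows from [1, Lemma 9].

**Proposition 6.** *The set (6) is centred, and $d\le6$.*

*Proof.* We have
$$\sum_x\frac{\hat P_x^2}{P_x}=\sum_s\frac{\hat P_s^2}{P_s}\sum_u\frac{\hat P_{u|s}^2}{P_{u|s}},$$
and each inner sum is minimal at $P_{\mathcal U|s}=\hat P_{\mathcal U|s}$. Replacing a conditional of $P\in\mathcal F$ by that of $\hat P$ therefore keeps $P$ in $\mathcal F$. So $\mathcal F$ is centred, with $P^\circ=\hat P$.

Now fix the cell $c$ belonging to $s$. Write $\hat R=\hat P_{\mathcal U|s}$ and $b=B_s/(1+B_s)$. Mixing $\hat R$ with a point mass of weight $b$ gives a member of $\mathcal F_s$, so $M_x\ge b$ on $c$. If $\lambda b\ge1$, then $Z_c=0$. Otherwise $\xi_x\le1/(\lambda b)$ on $c$, which for $B_s>1$ already gives $Z_c\le2/\lambda$.

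Let $B_s\le1$, let $R\in\mathcal F_s$, and put $z=|(R-\hat R)\cdot\xi|$. By Cauchy–Schwarz,
$$z^2\le B_s\sum_xR_x\xi_x^2\le\frac2\lambda R\cdot\xi\le\frac2\lambda(\hat R\cdot\xi+z).$$
Hence $z\le2/\lambda+(2\hat R\cdot\xi/\lambda)^{1/2}$, uniformly in $R$. Jensen's inequality and (5) give $\mathbb EZ_c\le2/\lambda+(1+\sqrt2)/\sqrt\lambda$. Finally, $(1+\sqrt2)^2<6$. $\blacksquare$

For polytopes and parametric models we bound $d$ by reducing to finitely many distributions.

**Definition 7.** $\mathcal F$ is *$N$-normed* if for each $s$ there is a set $T_s$ of at most $N$ points in the closure of $\mathcal F_s$ such that
$$\sup_{R\in\mathcal F_s}|R\cdot v|\le2\max_{R\in T_s}|R\cdot v|\qquad\text{for all }v\in\mathbb R^{\mathcal X}.$$

A polytope with $N$ vertices is $N$-normed, because a conditional of a mixture is a mixture of the conditionals.

**Lemma 8.** *If $\mathcal F$ is $N$-normed, then $d\le8\log(2a_1N)$. In the split case, $d\le8\log(2N)$.*

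*Proof.* Let $N'=N$ in the split case and $N'=a_1N$ otherwise. Then $Z_c$ is at most twice the maximum of $2N'$ variables $\pm R\cdot(\xi-\mathbf 1)$. Each is a sum of independent mean-zero terms bounded by $1/\lambda$, and has variance at most $1/\lambda$. Bernstein's inequality and the maximal inequality [19, Corollary 2.6] bound the expected maximum by $\sqrt{2\log(2N')/\lambda}+\log(2N')/(3\lambda)$. $\blacksquare$

**Definition 9.** $\mathcal F$ is a *$(D,m)$-polynomial model*, for integers $D,m\ge1$, if each $\mathcal F_s$ has the form $\{R^\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^D$ is bounded and each $R^\theta_x$ is a polynomial in $\theta$ of degree at most $m$.

Examples are Markov chains, hidden Markov models and Bayesian networks. The set $\Theta$ is arbitrary, so it may be any confidence region.

**Proposition 10.** *A $(D,m)$-polynomial model is $(2mD)^{4D}$-normed. In the split case it has $d\le40D\log(2mD)$.*

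The proof is a known argument with Fekete points (see [18]). We include it in Appendix A.

## V. List Reporting

LR hides the input in a random list that looks nearly the same under all members of $\mathcal G$. An ordinary $\lambda$-sample does so only with high probability, whereas (1) concerns every output. We therefore condition on the good event, and show that this barely changes the inclusion probabilities.

Given $\lambda>0$ and $\gamma\in(0,1)$, put
$$\tau=\big(\sqrt{d/\lambda}+2d/\lambda\big)/\gamma.$$
A list is *balanced in $c$* if $Z_c\le\tau$. Let $\pi$ be the law of a $\lambda$-sample conditioned on being balanced in every cell, and let
$$q_x=\frac{\mathbf 1\{x\in\mathcal L\}}{\pi(x\in\mathcal L)},$$
so that $\mathbb E_\pi q_x=1$.

**Lemma 11.** *The law $\pi$ and the vector $q$ are well defined, and the following hold.*

1. *For every list in the support of $\pi$ and every $R\in\mathcal G$, one has $(1-\gamma)(1-\tau)\le R\cdot q\le(1+\tau)/(1-\gamma)$.*
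2. *For $x\neq x'$, both $\pi(x\in\mathcal L)$ and $\mathbb E_\pi[q_{x'}\mathbf 1\{x\in\mathcal L\}]$ are at most $\lambda M_x/(1-\gamma)$.*

*Proof.* For an unconditioned $\lambda$-sample let $A_c=\{Z_c\le\tau\}$ and $p_c=\mathbb P(A_c)$. For $x\in c$ let $b_x=\mathbb P(A_c\mid x\in\mathcal L)$.

By independence, conditioning on $x\in\mathcal L$ has the same effect as adding $x$ to $\mathcal L$. This changes $Z_c$ by at most $1/\lambda\le d/\lambda$. Hence $\mathbb EZ_c$ and $\mathbb E[Z_c\mid x\in\mathcal L]$ are both at most $\gamma\tau$. Markov's inequality gives $p_c,b_x\in[1-\gamma,1]$.

The event $A_c$ depends only on $\mathcal L\cap c$, so the cells remain independent under $\pi$. For $x\in c$ it follows that
$$\pi(x\in\mathcal L)=\frac{w_xb_x}{p_c},\qquad q_x=\frac{p_c}{b_x}\,\xi_x.$$
Since $1-\gamma\le p_c/b_x\le1/(1-\gamma)$, this proves part 1 and the first bound of part 2.

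If $x'$ lies in a different cell from $x$, then the expectation in part 2 equals $\pi(x\in\mathcal L)$. If both lie in $c$, it equals
$$\frac1{b_{x'}}\mathbb E\big[\xi_{x'}\mathbf 1\{x\in\mathcal L\}\mathbf 1_{A_c}\big]\le\frac{w_x}{1-\gamma}.\qquad\blacksquare$$

For small $\varepsilon$ one list suffices. For large $\varepsilon$ we use two. A short list carries most of the information, and a long list keeps every output likely enough under every secret. The parameters are as follows.

- In all cases, $\eta=\min\{\varepsilon,1\}/5$, $\gamma_1=\eta$ and $\lambda_1=4d/\eta^4$.
- If $\varepsilon\le5$, there is one list, with weight $\omega_1=1$.
- If $\varepsilon>5$, there is a second list with $\gamma_2=1/2$ and $\lambda_2=22d\varepsilon e^{-\varepsilon}$. The weights are $\omega_1=1/\varepsilon$ and $\omega_2=1-1/\varepsilon$.

> **Protocol 1: List Reporting**
>
> **Input:** $x\in\mathcal X$.
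>
> 1. Draw an index $J$ with $\mathbb P(J=i)=\omega_i$.
> 2. For each list $i$ and each cell $c$, draw $\mathcal L_i\cap c$ as in a $\lambda_i$-sample, and add $x$ to it if $i=J$ and $x\in c$. Repeat this until $\mathcal L_i$ is balanced in $c$ for the parameters $(\lambda_i,\gamma_i)$.
>
> **Output:** the lists $(\mathcal L_i)_i$, without $J$.

Each attempt in step 2 succeeds with probability at least $1/2$. Testing balance takes one linear maximisation and one linear minimisation over $\mathcal G_c$. For a polytope given by its vertices, LR thus needs an expected number of operations polynomial in $a$, $a_1$ and the number of vertices. Any upper bound on $d$ may replace $d$ throughout this section.

Let $\pi_i$ and $q^i$ be the objects of Lemma 11 for list $i$. The list with index $J=i$ has law $\pi_i(\,\cdot\mid x\in\mathcal L)=q^i_x\pi_i$. Writing $\bar\pi$ for the product of the $\pi_i$, we get
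$$Q_{y|x}=\bar\pi(y)\,\bar q_x(y),\qquad\bar q=\sum_i\omega_iq^i.\tag7$$

**Theorem 12.** *LR satisfies $(\varepsilon,\mathcal F)$-RLDP.*

*Proof.* By (7) it suffices to show that $R\cdot\bar q\le e^\varepsilon R'\cdot\bar q$ for all $R,R'\in\mathcal G$. We have $\tau_1=(\eta+\eta^3)/2\le\eta$, so Lemma 11 gives
$$(1-\eta)^2\le R\cdot q^1\le(1-\eta)^{-2}.$$
Since $\eta\le1/5$, we have $(1-\eta)^{-4}\le e^{5\eta}\le e^\varepsilon$. This settles the case $\varepsilon\le5$.

For $\varepsilon>5$ we have $\lambda_2\le d$. Hence $\tau_2\le6d/\lambda_2$ and $R\cdot q^2\le14d/\lambda_2$. The same upper bound holds for $R\cdot q^1$, and $R\cdot q^1\ge0.64$. Thus
$$\frac{0.64}\varepsilon\le R\cdot\bar q\le\frac{14d}{\lambda_2}\le\frac{0.64\,e^\varepsilon}\varepsilon.\qquad\blacksquare$$

**Theorem 13.** *For every $P$, LR has $\mathrm I_P(X;Y)\ge\Phi_\varepsilon(P)-\log d-4|\log\varepsilon|-10$.*

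*Proof.* All expectations are under $\bar\pi$. Where $\bar q_x>0$, let $\rho_x=\sum_{x'\ne x}P_{x'}\bar q_{x'}/\bar q_x$, and let $\rho_x=0$ elsewhere. By (7),
$$\mathrm I_P(X;Y)=\sum_xP_x\,\mathbb E\Big[\bar q_x\log\frac{\bar q_x}{P\cdot\bar q}\Big]=-\sum_{x,i}P_x\,\omega_i\,\mathbb E\big[q^i_x\log(P_x+\rho_x)\big].$$
Since $q^i_x$ is a probability density, Jensen's inequality bounds the last expectation by $\log(P_x+\mathbb E[q^i_x\rho_x])$.

We have $q^i_x/\bar q_x\le\mathbf 1\{x\in\mathcal L_i\}/\omega_i$. Part 2 of Lemma 11 and the independence of the lists give $\mathbb E[\bar q_{x'}\mathbf 1\{x\in\mathcal L_i\}]\le\lambda_iM_x/(1-\gamma_i)$ for $x'\neq x$. Therefore
$$\mathbb E[q^i_x\rho_x]\le K_iM_x,\qquad K_i=\frac{\lambda_i}{\omega_i(1-\gamma_i)}.$$
As $P_x+K_iM_x\le(1+K_ie^\varepsilon)\max\{P_x,e^{-\varepsilon}M_x\}$, we obtain
$$\mathrm I_P(X;Y)\ge\Phi_\varepsilon(P)-\sum_i\omega_i\log(1+K_ie^\varepsilon).$$

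It remains to bound the sum. If $\varepsilon\le5$, then $K_1\le3125d/\min\{\varepsilon,1\}^4$. Because $\varepsilon\le1+4\log\varepsilon$ on $[1,5]$, the sum is at most $\log(3126d)+4|\log\varepsilon|+1$. If $\varepsilon>5$, then $K_1=3125d\varepsilon$ and $K_2e^\varepsilon\le55d\varepsilon$. Since $\omega_1\varepsilon=1$, the sum is at most $\log(3126d\varepsilon)+1$. The theorem follows from $\log3126<9$. $\blacksquare$

## VI. Hashed Reporting

LR visits every element of $\mathcal X$, which is impossible for long records. HR instead describes the list implicitly, by a hash of the input. The hash is cut to a length that depends on $M_x$, and padded with random bits to conceal that length.

Let $\mathcal X\subset\{0,1\}^L$ and let $\mathcal F$ be $N$-normed. Let $\varepsilon\le1$ and $\beta\in(0,1)$. Let $\bar M_x\ge M_x$ be any upper bound that we can compute. Take $t$ to be the least even integer with $t\ge L+\log_2(8a_1N/\beta)$, and put $\lambda=288t/\varepsilon^2$. Let $\ell(x)$ be the largest $\ell\in\{1,\dots,L\}$ with $2^\ell\lambda\bar M_x\le1$, or $0$ if there is none.

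We draw a uniformly random polynomial $h$ of degree less than $t$ over the field with $2^L$ elements. This is done once, and $h$ is made public. Its values are uniform and $t$-wise independent.

> **Protocol 2: Hashed Reporting**
>
> **Input:** $x\in\mathcal X$.
>
> **Output:** the first $\ell(x)$ bits of $h(x)$, followed by $L-\ell(x)$ fresh uniform bits.

Apart from evaluating $\bar M_x$, this takes time polynomial in $L$ and $t$. For a polynomial model, $t=O(L+D\log(2mD)+\log(a_1/\beta))$. We have $Q_{y|x}=2^{-L}v^y_x$, where $v^y_x=2^{\ell(x)}$ if $y$ and $h(x)$ agree in their first $\ell(x)$ bits, and $v^y_x=0$ otherwise.

**Theorem 14.** *With probability at least $1-\beta$ over $h$,*
$$|R\cdot v^y-1|\le\varepsilon/3\qquad\text{for all }R\in\mathcal G\text{ and all }y.\tag8$$
*Whenever (8) holds, HR satisfies $(\varepsilon,\mathcal F)$-RLDP.*

*Proof.* We use the following bound of Bellare and Rompel [20, Lemma 2.3]. Let $t\ge4$ be even, and let $V$ be a sum of $t$-wise independent variables in $[0,1]$, with mean $\mu$. Then
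$$\mathbb P(|V-\mu|\ge A)\le8\big((t\mu+t^2)/A^2\big)^{t/2}.$$

Fix $y$ and $R\in\bigcup_sT_s$, and let $V=\lambda\sum_{x:\,\ell(x)\ge1}R_xv^y_x$. Its terms lie in $[0,1]$. Each $v^y_x$ has mean 1, and equals 1 when $\ell(x)=0$. So $\mu\le\lambda$ and $V-\mu=\lambda(R\cdot v^y-1)$. Taking $A=\lambda\varepsilon/6$ and using $t\le\lambda$, we get
$$\mathbb P\big(|R\cdot v^y-1|\ge\varepsilon/6\big)\le8\Big(\frac{72t}{\lambda\varepsilon^2}\Big)^{t/2}=8\cdot2^{-t}.$$
There are at most $2^La_1N$ pairs $(y,R)$, so with probability at least $1-\beta$ none of these events occurs. Definition 7, applied to $v^y-\mathbf 1$, then gives (8). Privacy follows from $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. $\blacksquare$

**Theorem 15.** *Whenever (8) holds, HR satisfies, for every $P\in\mathcal F$,*
$$\mathrm I_P(X;Y)\ge\sum_xP_x\log\frac1{\bar M_x}-\log(2\lambda)-1.$$

*Proof.* The distribution of $X$ is a mixture of members of $\mathcal G$, so $P\cdot v^y\le4/3$. Hence
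$$\mathrm I_P(X;Y)=\mathbb E\log\frac{v^Y_X}{P\cdot v^Y}\ge\mathbb E\log2^{\ell(X)}-\frac13.$$
By definition of $\ell$ we have $2^{-\ell(x)}\le2\lambda\bar M_x+2^{-L}$. Therefore
$$\log2^{\ell(x)}\ge\log\frac1{2\lambda\bar M_x}-\frac{2^{-L}}{2\lambda\bar M_x}.$$
The last fraction has mean at most $1/(2\lambda)$, because $P_x\le\bar M_x$ and $a\le2^L$. $\blacksquare$

For $\bar M=M$ and centred $\mathcal F$, (4) and Theorem 4 show that HR is within $\log t+2|\log\varepsilon|+O(1)$ of the optimum at every $P\in\mathcal F$.

## VII. Applications

### A. Robust utility

The concavity of $P\mapsto\mathrm I_P(X;Y)$ is identified in [1] as the obstacle to optimising worst-case utility. LR avoids it, because one protocol serves all $P$. Taking infima in Theorem 4 gives the following.

**Corollary 16.** *If $\mathcal F$ is centred, then LR maximises $\inf_{P\in\mathcal F}\mathrm I_P(X;Y)$ over all $(\varepsilon,\mathcal F)$-RLDP protocols to within $\log(3d)+4|\log\varepsilon|+10$ nats. For the set (6) the gap is at most $4|\log\varepsilon|+13$, whatever $a_1$, $a_2$, $\hat P$ and $B$ are.*

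By (4), the optimal worst-case utility equals $\inf_{P\in\mathcal F}\Lambda(P)$ up to this gap and a further $\varepsilon$. The function $\Lambda$ is linear in $P$.

### B. Secrets that are not part of the data

Let $\mathcal F=\{P\}$, where $S$ and $X$ have an arbitrary joint distribution. This is the problem of [4]. Let $\iota(x)=\log\max_sP_{x|s}/P_x$ be the pointwise maximal leakage [11].

**Corollary 17.** *For fixed $\varepsilon$,*
$$\mathrm{OPT}_\varepsilon(P,\{P\})=\mathrm H(X)-\mathbb E\,(\iota(X)-\varepsilon)_+-E,\qquad-\log3\le E\le\log\log(2a_1)+O(1).$$
*Consider $k$ independent copies of $(S,X)$, with the whole vector of secrets protected at level $\varepsilon_k$. If $\inf_k\varepsilon_k>0$ and $\varepsilon_k/k\to\rho<\infty$, then the optimal utility divided by $k$ tends to $\min\{\mathrm H(X),\rho+\Lambda(P)\}$.*

*Proof.* A singleton is centred and 1-normed, so the first claim is Theorem 4 with Lemma 8. For $k$ copies, $d\le8\log(2a_1^k)$, and the error in (3) is $O(\log k)$. Both $\log(1/P_x)$ and $\log(1/M_x)$ are then sums of $k$ bounded i.i.d. terms, and the law of large numbers applies. $\blacksquare$

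### C. Parametric models without public data

**Corollary 18.** *In the split case, let $\mathcal F$ be a rectangular $(D,m)$-polynomial model. For $P\in\mathcal F$ and fixed $\varepsilon$,*
$$\mathrm{OPT}_\varepsilon(P,\mathcal F)=\mathrm H(U|S)-\mathbb E\log\frac{M_{S,U}}{P_{U|S}}+O(1+\log D+\log\log3m).$$
*The expectation lies between $0$ and $4D\log(2mD)+\log2$.*

*Proof.* The first two terms add up to $\Lambda(P)$, so the formula follows from (4), Theorem 4 and Proposition 10. Definition 7, applied to unit vectors, gives $\sum_uM_{s,u}\le2(2mD)^{4D}$. Jensen's inequality gives the upper bound on the expectation, and $M_{s,u}\ge P_{u|s}$ gives the lower bound. $\blacksquare$

The price of robustness against a whole model is thus the expected log-likelihood ratio of the best fit against the truth.

For example, let $U$ be a trajectory of $m$ steps of a Markov chain on a fixed state space. Let its initial distribution and transition matrix be entirely unknown for each secret. Then $\mathrm H(U|S)-O(\log m)$ nats can be published, while an $\varepsilon$-LDP protocol conveys at most $\varepsilon$. The value $M_x$ is computed from the transition counts, so HR achieves this in polynomial time.

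### D. Many attributes

Let $\mathcal F$ be a set of distributions on $\mathcal S\times\mathcal U$. Let $\mathcal F^{(k)}$ consist of the distributions on $\mathcal S\times\mathcal U^k$ whose conditionals are $\bigotimes_{j=1}^kP^j_{\mathcal U|s}$ for some $P^1,\dots,P^k\in\mathcal F$. Each attribute thus has its own unknown distribution. For $P\in\mathcal F$, let $P^{(k)}$ have the same law of $S$ as $P$, and $P^j=P$ for all $j$.

**Theorem 19.** *Fix $\varepsilon>0$ and $P\in\mathcal F$. If $\mathcal F$ is centred, or convex with nonempty interior in the simplex, then*
$$\lim_{k\to\infty}\frac1k\,\mathrm{OPT}_\varepsilon(P^{(k)},\mathcal F^{(k)})=\Lambda(P).$$
*If $\mathcal F$ is centred, the optimum is $k\Lambda(P)+O(\log k)$.*

The proof is in Appendix B. The limit does not depend on $\varepsilon$, although one budget $\varepsilon$ covers all $k$ attributes. It depends on $\mathcal F$ only through the sets $\mathcal F_s$. So enlarging $\mathcal F$ to a rectangular set, a source of loss noted in [1, Remark 14], costs nothing per attribute in the limit.

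### E. Role of $n$

Let $S$ be uniform on $\{1,2\}$. Given $S=s$, let $U\in\{-1,1\}^k$ have independent coordinates with mean vector $\theta_s\in[-\frac12,\frac12]^k$. Call this distribution $P^\theta$.

A *design* is any possibly randomised rule that turns $n$ independent public records for each $s$ into a protocol. It need not use a confidence set. It is *valid* if, for every $\theta$, its protocol satisfies $(\varepsilon,\{P^\theta\})$-RLDP with probability at least $0.95$. Let
$$\Delta(k,n)=\inf_{\text{valid designs}}\ \sup_\theta\ \mathbb E\big[\mathrm H_{P^\theta}(X|Y)\big],$$
where the expectation is over the protocol produced.

**Theorem 20.** *There are absolute constants $c,C>0$ such that, for all $k\ge10$, $n\ge1$ and $\varepsilon>0$,*
$$c\frac k{\sqrt n}-\varepsilon-1\le\Delta(k,n)\le C\frac k{\sqrt n}+C\log k+4|\log\varepsilon|.$$

The proof is in Appendix C. For fixed $\varepsilon$ and large $k$, a number of public records independent of $k$ suffices to publish 99% of $\mathrm H(X)$. Publishing all but $O(1)$ nats requires $\Omega(k^2)$ records.

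### F. Role of $d$

**Proposition 21.** *For each $\varepsilon$ there are rectangular sets $\mathcal F$ of arbitrarily large sampling dimension, and $P\in\mathcal F$, with $\mathrm{OPT}_\varepsilon(P,\mathcal F)\le\Phi_\varepsilon(P)-\log d+\varepsilon+1$.*

*Proof.* Take the split case with $a_1=2$ and $a_2=r^2$. Let $\mathcal F$ consist of the distributions whose conditional probabilities are all at most $1/r$, and let $P$ be uniform. Then $M_x=1/r$ and $\Phi_\varepsilon(P)\ge\log r$. We have $Z_c=0$ for $\lambda\ge r$ and $Z_c\le r/\lambda$ otherwise, so $d\le r$.

Fix an output $y$ of an RLDP protocol, and let $g_x=Q_{y|x}/(P\cdot Q_y)$. The posterior of $X$ is $P_xg_x$, and $g_x\le2r^2$. Let $A_s$ be a set of $r$ points of $\{s\}\times\mathcal U$ on which $g$ is largest. Some member of $\mathcal F$ is uniform on $A_s$ given $s$, and agrees with $P$ given the other secret $s'$. The average of $g$ over $A_s$ is therefore at most $e^\varepsilon P_{\mathcal X|s'}\cdot g\le2e^\varepsilon$.

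It follows that $g\le2e^\varepsilon$ outside $A_1\cup A_2$, and that $A_1\cup A_2$ has posterior mass at most $2e^\varepsilon/r$. Averaging $\log g$ over the posterior and over $y$ gives
$$\mathrm I_P(X;Y)\le\varepsilon+\log2+\frac{2e^\varepsilon}r\log(2r^2).$$
This is at most $\varepsilon+1$ for large $r$. Part 1 of Theorem 4 then forces $d\to\infty$ as $r\to\infty$. $\blacksquare$

## VIII. Conclusion and future work

For centred uncertainty sets, the privacy-utility tradeoff of RLDP is given by $\Phi_\varepsilon$ up to $\log d+4|\log\varepsilon|+O(1)$, and a single protocol attains it for all input distributions. Within this error, designing a protocol reduces to maximum likelihood estimation.

Three limitations suggest further work. First, (3) says little when $d$ is comparable to the alphabet size, and Proposition 21 shows that $\Phi_\varepsilon$ can then be far from the optimum. Second, a characterisation for all $\mathcal F$ would have to account for statistics that are independent of $S$ under every member, as in Remark 5. Third, the outputs of HR are informative and quick to produce, but we give no efficient way to recover $X$ from them.

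## Appendix: Proofs

### A. Proof of Proposition 10

Fix $s$ and replace $\Theta$ by its closure. Put $z=2mD\ge2$ and $j=\lceil4D\log_2z\rceil$. Then $j\le5D\log_2z$, so $jm+1\le3z^2\le z^4$. Let $\mathcal V$ be the space of polynomials of degree at most $jm$, restricted to $\Theta$. Its dimension $r$ satisfies
$$r\le(jm+1)^D\le z^{4D}\le2^j.$$

Take a basis $g_1,\dots,g_r$ of $\mathcal V$, and choose $\theta^1,\dots,\theta^r\in\Theta$ to maximise $|\det(g_i(\theta^l))_{i,l}|$. The maximum is positive by linear independence. By Cramer's rule, every $g\in\mathcal V$ satisfies $g(\theta)=\sum_lc_l(\theta)g(\theta^l)$, where $c_l(\theta)$ is a ratio of two such determinants. By maximality $|c_l(\theta)|\le1$. Hence $\sup_\Theta|g|\le2^j\max_l|g(\theta^l)|$.

Apply this to $g(\theta)=(R^\theta\cdot v)^j$ and take $j$-th roots. This shows that $T_s=\{R^{\theta^1},\dots,R^{\theta^r}\}$ satisfies Definition 7. In the split case, Lemma 8 gives $d\le8\log2+32D\log z\le40D\log z$. $\blacksquare$

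### B. Proof of Theorem 19

The maximum likelihood of $x=(s,u_1,\dots,u_k)$ in $\mathcal F^{(k)}$ is $\prod_jM_{s,u_j}$. So $\Lambda(P^{(k)})=k\Lambda(P)$. Moreover, $\mathcal F^{(k)}$ is a $(ka_2,k)$-polynomial model. Theorem 4, Proposition 10 and (4) give the lower bound $k\Lambda(P)-O(\log k)$.

If $\mathcal F$ is centred, then so is $\mathcal F^{(k)}$, by applying Definition 2 to each attribute. This gives the upper bound $k\Lambda(P)+\varepsilon+\log3$.

Now let $\mathcal F$ be convex, with an interior point $P^\circ$. Fix $s_1\ne s_2$. For $P',P''\in\mathcal F$, write $P'\to P''$ if some member of $\mathcal F$ has the conditional of $P'$ at $s_1$ and that of $P''$ at $s_2$. Use the same notation in $\mathcal F^{(k)}$. If $P'\to P''$, then every RLDP protocol satisfies
$$P''_{\mathcal X|s_1}\cdot Q_y\le e^\varepsilon P''_{\mathcal X|s_2}\cdot Q_y\le e^{2\varepsilon}P'_{\mathcal X|s_1}\cdot Q_y.\tag9$$

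The relation $\to$ is reflexive. It also holds for all sufficiently close pairs on a compact segment in the interior of $\mathcal F$. Indeed, replacing the $s_2$-conditional of $P'$ by that of $P''$ is then a uniformly small perturbation of $P'$, and stays in $\mathcal F$.

Let $\delta>0$. The interior is dense in $\mathcal F$, so for each $(s,u)$ there is an interior point $P^{s,u}$ with $P^{s,u}_{u|s}\ge e^{-\delta}M_{s,u}$. By the previous paragraph, there is a $t$ such that each of these finitely many points is reached from $P^\circ$ in exactly $t$ steps of $\to$. This $t$ does not depend on $k$.

Given $x=(s,u_1,\dots,u_k)$, follow in attribute $j$ the chain that ends at $P^{s,u_j}$. Doing so in all attributes at once gives a chain of $t$ steps in $\mathcal F^{(k)}$. Let $\nu$ be the law of $Y$ given $S=s_1$ under $(P^\circ)^{(k)}$. Apply (9) $t$ times, and Definition 1 once more to pass from $s_1$ to $s$. This gives
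$$Q_{y|x}\,e^{-k\delta}\prod_jM_{s,u_j}\le e^{(2t+1)\varepsilon}\nu_y.$$
As in Section III, it follows that $\mathrm I(X;Y)\le k\Lambda(P)+k\delta+(2t+1)\varepsilon$. Divide by $k$, let $k\to\infty$, and then let $\delta\to0$. $\blacksquare$

### C. Proof of Theorem 20

For a mean vector $\mu$ write $R^\mu_u=\prod_j(1+\mu_ju_j)/2$.

*Upper bound.* Let $\hat\theta_s$ be the empirical mean, clipped to $[-\frac12,\frac12]^k$. Then $\mathbb E\|\hat\theta_s-\theta_s\|_1\le k/\sqrt n$. Let $\mathcal F$ consist of the $P^{\theta'}$ with $\|\theta'_s-\hat\theta_s\|_1\le40k/\sqrt n$ for $s=1,2$. By Markov's inequality it contains $P^\theta$ with probability at least $0.95$. So LR for $\mathcal F$ is a valid design.

On $[-\frac12,\frac12]^k$ we have $|\log R^\mu_u-\log R^{\mu'}_u|\le2\|\mu-\mu'\|_1$. Hence
$$\log\frac{M_{s,u}}{P^\theta_{s,u}}\le\log2+\frac{80k}{\sqrt n}+2\|\hat\theta_s-\theta_s\|_1.$$
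By (2), every $P$ satisfies
$$\mathrm H(X)-\Phi_\varepsilon(P)=\sum_xP_x\Big(\log\frac{M_x}{P_x}-\varepsilon\Big)_+.\tag{10}$$
Theorem 13 applies whether or not $P^\theta\in\mathcal F$. Since $\mathcal F$ is a $(k,k)$-polynomial model, $\log d=O(\log k)$. The expected loss is therefore at most $82k/\sqrt n+O(\log k)+4|\log\varepsilon|$.

*Lower bound.* Fix a valid design. Let $\delta=1/(100\sqrt n)$, $\theta_2=0$ and $\theta_1=\delta\sigma$, with $\sigma$ uniform on $\{-1,1\}^k$. Let $\Sigma$ be the random set of those $\sigma'$ for which the designed protocol is private under $P^{(\delta\sigma',0)}$. Validity gives $\mathbb P(\sigma\in\Sigma)\ge0.95$.

We first show that $\Sigma$ is usually large. It depends on $\sigma$ only through the $nk$ public bits with $s=1$. Each of these has relative entropy at most $\delta^2$ from a uniform bit. So $\mathrm H(\sigma|\Sigma)\ge k\log2-10^{-4}k$. Let $p$ be the probability that $\sigma\in\Sigma$ and $|\Sigma|<2^{k/2}$. Conditioning on whether this event occurs gives
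$$\mathrm H(\sigma|\Sigma)\le\log2+(1-p/2)\,k\log2.$$
For $k\ge10$ the two bounds give $p\le0.21$. Thus $|\Sigma|\ge2^{k/2}$ with probability at least $1/2$.

Fix an outcome with $|\Sigma|\ge2^{k/2}$. Then $|\Sigma|>2^{0.47k}\ge\sum_{i\le k/10}\binom ki$. By the Sauer–Shelah lemma [21], there is a set $J$ of more than $k/10$ coordinates on which $\Sigma$ realises every sign pattern. For each $u$ choose $\sigma'(u)\in\Sigma$ that agrees with $u$ on $J$ and depends only on $u_J$.

The protocol satisfies $(\varepsilon,\mathcal F)$-RLDP for the rectangular set $\mathcal F=\{P^{(\delta\sigma',0)}:\sigma'\in\Sigma\}$. For this set, $M_{1,u}\ge R^{\delta\sigma'(u)}_u$. Let $U\sim R^{\delta\sigma}$ and $\kappa=\log\frac{1+\delta}{1-\delta}\ge2\delta$. Consider the terms of
$$\mathbb E\log\frac{M_{1,U}}{R^{\delta\sigma}_U}\ge\sum_j\mathbb E\log\frac{1+\delta\sigma'_j(U)U_j}{1+\delta\sigma_jU_j}.$$

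- For $j\in J$, the term equals $\kappa(1-\delta)/2$.
- For $j\notin J$, the sign $\sigma'_j(U)$ is independent of $U_j$, so the term is at least $-\delta\kappa$.

The sum is therefore at least $\kappa k\big((1-\delta)/20-\delta\big)\ge\delta k/13$. Keeping only the terms with $s=1$ in (10), part 2 of Theorem 4 gives
$$\mathrm H(X|Y)\ge\frac{\delta k}{26}-\frac\varepsilon2-\log3.$$
This holds with probability at least $1/2$, and $\mathrm H(X|Y)\ge0$ always. The supremum over $\theta$ is at least the average over $\sigma$, so $\Delta(k,n)\ge k/(5200\sqrt n)-\varepsilon-1$. $\blacksquare$
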